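# An Approximation Scheme for Covering a Graph by Disjoint Dense Sets, with Optimal Loss in Size

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a graph can be covered by disjoint, large, dense vertex sets? Basu, Paul-Pena, Qian, Seshadhri, Huang and Subbian studied this question for regularly triangle-rich sets, whose vertices have degree within a factor $1/\alpha$ of the size of the set. Their algorithm loses polynomial factors in $\alpha$ in both density and coverage.

We show that both losses can be made arbitrarily small. For any threshold $\gamma$ on edge, triangle or $r$-clique density, we find disjoint sets of density at least $\gamma-\varepsilon$ that cover a $(1-\delta)$ fraction of what the best family of large regular sets of density $\gamma$ covers. The expected running time is $\tilde O(n)$ for constant parameters, whatever the number of edges. The price is that the sets may be smaller than those of the optimum by a factor $O(\delta^{-2}\log(1/\varepsilon))$, for $\varepsilon\le\delta$. This factor does not depend on $\alpha$, $\gamma$ or the graph. We prove that it is NP-hard to improve it by more than a constant, once $\varepsilon$ is below a fixed power of $\delta$.

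## 1 Introduction

Large networks have few edges overall, but many small regions where edges and triangles concentrate. Classical dense subgraph problems ask for the best such region. Basu et al. [1] argued that data analysis needs many of them. They judged algorithms by *coverage*: the number of vertices placed in disjoint sets whose density exceeds a given threshold. To obtain guarantees, they introduced $\alpha$-regularly triangle-rich (RTR) sets. Their algorithm, RTRExtractor, outputs disjoint $\mathrm{poly}(\alpha)$-RTR sets that contain an $\Omega(\alpha)$ fraction of every $\alpha$-RTR set.

This guarantee is far from the measure it was meant to explain. The experiments in [1] count vertices in sets of density $0.5$ or $0.8$. The analysis only promises some small constant density and some small constant fraction of the optimum. Closing the gap is harder than finding one very dense set, because dense sets compete for vertices, and choosing among them is a set packing problem.

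*Can one achieve almost the optimal coverage, at almost the prescribed density, in time that scales to large graphs? If so, what must be given up in exchange?*

### 1.1 Our Contributions

**An approximation scheme.** We give an algorithm, RichCover, that loses only $\varepsilon$ in density and a factor $1-\delta$ in coverage (Theorem 3.3). It makes no assumption about how the dense sets overlap. It handles edge density, triangle density and higher clique densities.

**Time sublinear in the number of edges.** For constant parameters, RichCover runs in expected time $\tilde O(n)$, and does not list triangles. Its dependence on $1/\alpha$ is quasi-polynomial, which is optimal under a standard form of the planted clique hypothesis.

**The exact price.** The output sets may be smaller than the optimal ones by a factor $O(\delta^{-2}\log(1/\varepsilon))$. We prove a matching NP-hardness result (Theorem 3.4), so this factor is inherent in the problem.

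## 2 Related Work

The closest work is [1], which builds on the decomposition of triangle-dense graphs by Gupta, Roughgarden and Seshadhri [2]. Basu and Seshadhri [3] recently showed how to nearly contain every identifiable "triadic cohort" in one of a family of overlapping dense sets. In all three papers the output density is a constant that can be much smaller than the density of the sets sought. Alon et al. [4] aggregate maximal cliques into overlapping dense clusters, and Arora et al. [5] recover overlapping communities under model assumptions. To our knowledge, no earlier efficient algorithm approaches the optimal coverage by disjoint sets at a prescribed density.

Several of our tools are borrowed. Raising prices in phases is the method of Garg and Könemann [6] and Fleischer [7]. Rebuilding an unknown set chunk by chunk from guessed samples is due to Goldreich, Goldwasser and Ron [8]. Cao et al. [9] combine these two kinds of ideas to solve the cluster LP of correlation clustering in sublinear time, and theirs is the nearest algorithmic template. They rely on a preclustering that is specific to their objective, and their rounding loses a constant factor.

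Davies, Guruswami and Ren [10] study set packing in which a chosen set may keep only some of its elements. Given a listed set system with a perfect packing, they serve a $1-\delta$ fraction of the optimal number of sets with an $\Omega(\delta^2)$ fraction of each. They also prove hardness when each set must keep nearly all its elements. Our sets are not listed, and an arbitrary subset of a dense set need not be dense. Our reduction uses a variant of Feige's partition systems [11], as do the results on concave coverage in [12].

## 3 The main problem

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $d_v$ be the degree of $v$ in $G$. Degree queries, $i$-th neighbor queries and adjacency queries take unit time. Sorted adjacency lists provide these at the cost of a logarithmic factor.

Fix an integer $r\ge2$. Constants in $O(\cdot)$ may depend on $r$. Write $(x)_r=x(x-1)\cdots(x-r+1)$.

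**Definition 3.1.** For $S\subseteq V$, let $K(S)$ be the number of ordered $r$-tuples of distinct vertices of $S$ that form a clique. The *density* of $S$ is $K(S)/(|S|)_r$.

This is edge density for $r=2$ and triangle density for $r=3$.

**Definition 3.2.** A set $S$ is *$(\alpha,\gamma)$-rich* if its density is at least $\gamma$ and $\alpha|S|\le d_v\le|S|/\alpha$ for all $v\in S$. Let $\mathrm{OPT}(\alpha,\gamma,\sigma)$ be the largest number of vertices covered by disjoint $(\alpha,\gamma)$-rich sets, each of size at least $\sigma$.

For $r=3$, the $(\alpha,\alpha)$-rich sets are exactly the $\alpha$-RTR sets of [1].

**Theorem 3.3.** *There is a constant $C=C(r)$ with the following property. Let $\alpha,\gamma\in(0,1]$, let $0<\varepsilon\le\delta\le1/2$, let $\sigma\ge\varepsilon^{-C}$ be an integer, and put*
$$\lambda=C\,\delta^{-2}\ln(1/\varepsilon).$$
*With probability at least $1-1/n$, RichCover outputs a family of disjoint sets such that*

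1. *every set is $(\alpha/\lambda,\gamma-\varepsilon)$-rich and has at least $\sigma/\lambda$ vertices;*
2. *the family covers at least $(1-\delta)\,\mathrm{OPT}(\alpha,\gamma,\sigma)$ vertices.*

*Its expected running time is $n\log^{O(1)}n\cdot\exp\big(\varepsilon^{-C}\ln^2(2/\alpha)\big)$.*

For fixed $\varepsilon$, the time is polynomial as long as $1/\alpha\le2^{\sqrt{\log n}}$. At $\alpha=1/n$ the degree condition excludes only isolated vertices, and we get a quasi-polynomial scheme with no regularity assumption.

Here is why smaller sets help. Replace each vertex of a 5-cycle by a class of $b$ independent vertices, and each edge by a complete bipartite graph. Two consecutive classes form a set of edge density about $1/2$. Only two of these five sets can be disjoint. But if each takes half of each of its two classes, all five fit and cover the graph. The thinning has to be even, since a set drawn from a single class has no edges.

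The next theorem shows that the amount of thinning in Theorem 3.3 is necessary.

**Theorem 3.4.** *There are constants $c,C'>0$, depending only on $r$, with the following property. Let $0<\delta\le1/20$, let $0<\varepsilon\le\delta^{C'}$, and put $\lambda=c\,\delta^{-2}\ln(1/\varepsilon)$. There are $\alpha,\gamma\in(0,1)$ such that, for arbitrarily large $\sigma$, it is NP-hard to distinguish the following cases, given a graph and an integer $Q$.*

- *Yes: $\mathrm{OPT}(\alpha,\gamma,\sigma)\ge Q$.*
- *No: every family of disjoint sets of size at least $\sigma/\lambda$ and density at least $\gamma-\varepsilon$ covers fewer than $(1-\delta)Q$ vertices.*

**Connection to the earlier guarantee.** Theorem 3.3 concerns total coverage. Unlike the main theorem of [1], it makes no promise about an individual RTR set, and its benchmark omits sets with fewer than $\varepsilon^{-C}$ vertices.

## 4 The Main Ideas Behind RichCover

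The algorithm first collects dense sets of full size, allowing each vertex to be used about $B$ times. Vertices become more expensive as they are used, which spreads the sets out. Then each vertex draws a random ticket in $\{1,\dots,B\}$ that decides which of its sets it joins. Every set keeps a nearly uniform $1/B$ sample of itself, and hence nearly keeps its density.

We prove Theorem 3.3 with losses $O(\varepsilon)$ and $O(\delta)$, and rescale at the end. So assume that $\varepsilon\le\delta$ are below a small constant depending on $r$, that $1/\varepsilon$ is an integer, and that $\sigma\ge\varepsilon^{-8}$. Set
$$t=1/\varepsilon,\qquad \eta=\varepsilon^2,\qquad L=2/\alpha,\qquad \tau_i=(1+\delta)^i,$$
$$I=\lceil\delta^{-2}\ln(1/\varepsilon)\rceil,\qquad B=I+2+\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1+\delta)}\right\rceil\le(1+5\delta)I.$$
Let $M=\exp(\varepsilon^{-O(1)}\ln^2L)$ be large enough for Lemmas 5.1 and 5.2, and larger than $B$ and $L$.

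**Scales.** The *scales* are the numbers $s_0=\sigma$, $s_{j+1}=\lfloor(1+\delta)s_j\rfloor$ that are at most $n$. There are $O(\delta^{-1}\log n)$ of them. At scale $s$ we work in
$$V_s=\{v:\alpha s\le d_v\le Ls\},$$
and we skip the scale if $|V_s|<s$.

**Prices.** Each vertex has a *load* $\ell(v)$, initially zero, and a *price* $p(v)=(1+\delta)^{\ell(v)}$. The price of a multiset is the sum of its prices, with multiplicity.

**Blocks and tables.** Lemma 5.1 draws disjoint random *blocks* in $V_s$. Lemma 5.2 draws a random *piece* inside a block, a set of at most $s$ vertices. For each piece $Y$, sampling $O(\eta^{-2}\log(nM))$ tuples gives, with high probability, a multiple $\kappa(Y)$ of $\eta$ with
$$\kappa(Y)\le K(Y)/s^r\le\kappa(Y)+3\eta. \tag{1}$$
The *type* of $Y$ is the pair $(\lfloor|Y|/(\eta s)\rfloor,\kappa(Y))$. There are $O(\eta^{-2})$ types.

To build the *table* of a block, draw $O(M\log(nM))$ pieces and keep the cheapest of each type. Let $\tilde p$ denote the prices in a block at the time its table was last built. The *shortlist* contains, for each type, the $t$ table pieces of lowest $\tilde p$-price over all blocks, or all of them if there are fewer.

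**Bundles.** A *bundle* $X$ at scale $s$ consists of shortlisted pieces $Y_1,\dots,Y_m$ from distinct blocks, with $m\le t$, and a *filler* $J$. The filler is the set of the $j$ cheapest vertices of $V_s$, for some $0\le j\le s$. It may meet the pieces, so $X$ is a multiset in which each vertex occurs at most twice. The bundle is *acceptable* at threshold $\tau$ if
$$\big||X|-s\big|\le2\varepsilon s,\qquad \sum_a\kappa(Y_a)\ge\gamma-20r^2\varepsilon,\qquad \sum_a\tilde p(Y_a)+p(J)\le\tau s. \tag{2}$$

> **Algorithm 1: RichCover**
>
> 1. For each *phase* $i=1,\dots,I$ and each scale $s$, run $O(M\log(nM))$ *rounds*. In a round, draw fresh blocks and build their tables. Then, while some bundle $X$ is acceptable at threshold $\tau_i$:
>    - (a) Record $X$. For each occurrence of a vertex $v$ in $X$, increase $\ell(v)$ by one and give that occurrence the *slot* $\ell(v)$.
>    - (b) Rebuild the table of every block $W$ with $p(W)-\tilde p(W)>\varepsilon\delta\tau_is$.
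> 2. Give every vertex an independent uniform *ticket* in $\{1,\dots,B\}$. For each recorded $X$, let $T_X$ be the set of vertices whose ticket equals one of their slots in $X$.
> 3. Keep $T_X$ if its size is within $4\varepsilon s/B$ of $s/B$, where $s$ is the scale of $X$, and a sampled estimate of its density, accurate to $\pm\varepsilon$, is at least $\gamma-(c_1+1)\varepsilon$. The constant $c_1$ comes from Lemma 5.6.
> 4. Repeat Steps 2 and 3 $O(\log n)$ times, and output the family of largest coverage.

### 4.1 Challenges in the analysis

The first difficulty is that a rich set need not be local. It can consist of several dense parts that are far apart, together with vertices that lie in none of its cliques. A search around one seed will miss it. Blocks isolate the dense parts, the shortlist recombines them, and the filler stands in for the rest.

The second difficulty is to keep $B$ as small as Theorem 3.4 allows. This is why blocks are disjoint. A vertex then occurs at most twice in a bundle, so its price moves in small steps. The first $I$ slots bring the coverage close to the optimum. The other $B-I$ slots ensure that few vertices of any bundle are overused.

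## 5 Analysis

Fix an optimal family. For each of its sets, let $s$ be the largest scale not exceeding its size. By averaging, it has an $s$-subset $S$ of density at least $\gamma$. Call these subsets the *targets*. They are disjoint, and their total size $A$ is at least $\mathrm{OPT}(\alpha,\gamma,\sigma)/(1+\delta)$. A target of scale $s$ satisfies
$$S\subseteq V_s,\qquad K(S)\ge(\gamma-\varepsilon)s^r.$$

### 5.1 Blocks and pieces

Say that a collection of disjoint blocks *captures* an $s$-set $S$ if some $m\le t$ of them, $W_1,\dots,W_m$, satisfy
$$\sum_aK(S\cap W_a)\ge K(S)-10r^2\varepsilon s^r.$$

**Lemma 5.1.** *In expected time $O(nL)$ one can draw disjoint blocks in $V_s$, each of size at most $tLs$ and at most $n/s$ in expected number, such that every fixed $s$-set $S\subseteq V_s$ is captured with probability at least $1/M$.*

*Proof.* Put $D=Ls$, $\rho=t^3/s^2$ and $q=1/(20t^4L^3s)$.

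Make each vertex of $V_s$ a *pivot* independently with probability $q$. Each vertex of $V_s$ that has a pivot neighbor joins the *cell* of its lowest-numbered pivot neighbor. Next, *probe* each edge of $G[V_s]$ independently with probability $\rho$, and link two cells if a probed edge joins them. For each connected component of at most $t$ cells, the union of its cells is a block.

A cell has at most $D$ vertices, and the expected number of pivots is at most $qn\le n/s$. The probed edges are found by jumping through adjacency lists with geometric gaps. So the expected time is $O(n+qnD+\rho nD)=O(nL)$.

The probability that $S$ contains exactly $t$ pivots is
$$\binom st q^t(1-q)^{s-t}\ge\tfrac12(20t^5L^3)^{-t}.$$
Condition on this event. The set $R$ of these pivots is a uniform $t$-subset of $S$. It is independent of the other pivots and of the probes.

Let $U$ be the set of neighbors of $R$ in $V_s$, so $|U|\le tD$. For $v\in U$, let $y(v)$ be its lowest-numbered neighbor in $R$. Call a vertex *stolen* if it is adjacent to a pivot outside $S$. This has probability at most $qD\le\varepsilon$. A vertex $v\in U$ that is not stolen lies in the cell of $y(v)$.

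We mark three kinds of edges of $G[S]$.

- *Edges with an end outside $U$.* A vertex with $d$ neighbors in $S$ is outside $U$ with probability at most $e^{-td/s}$, and $de^{-td/s}\le s/t$. So the expected number is at most $\varepsilon s^2$.
- *Edges with a stolen end.* The expected number is at most $s^2qD\le\varepsilon s^2$.
- *Edges in unprobed groups.* Group the edges $vw$ of $G[S\cap U]$ with $y(v)\ne y(w)$ by the pair $\{y(v),y(w)\}$. Mark a whole group if none of its edges is probed. A group of size $g$ contributes at most $ge^{-\rho g}\le1/\rho$ in expectation. The total is at most $t^2/\rho=\varepsilon s^2$.

Also, the expected number of probed edges that touch $U$ and have a stolen end is at most $tD^2\cdot\rho\cdot2qD=1/10$. By Markov's inequality, with probability at least $3/5$ there is no such edge and at most $10\varepsilon s^2$ edges are marked. Assume this holds.

The cells of $R$ lie in $U$, so they are linked only to one another. They therefore form at most $t$ blocks. The ends of an unmarked edge $vw$ of $G[S]$ lie in the cells of $y(v)$ and $y(w)$. If these differ, the group of $vw$ contains a probed edge. Its ends are not stolen, so it links the two cells. Hence every unmarked edge lies inside one of these blocks.

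It follows that every clique of $S$ with no marked edge lies inside one of these blocks. Each edge is in at most $r^2s^{r-2}$ ordered cliques of $S$, so $S$ is captured. ∎

**Lemma 5.2.** *Given a block $W$ and prices, one can draw a piece $Y\subseteq W$ in time $O(sM\log n)$ with the following property. For every fixed $P\subseteq W$ with $|P|\le s$, with probability at least $1/M$,*
$$p(Y)\le p(P),\qquad |P|-\eta s\le|Y|\le|P|,\qquad K(Y)\ge K(P)-8r^2\eta s^r.$$

*Proof.* Put $h=1/\eta$, $u=\lfloor s/(2h^3)\rfloor\ge1$ and $k=\lceil\eta^{-2}\ln(4tL/\eta^2)\rceil$. Let $W^+$ be $W$ together with $s$ isolated dummy vertices. Assign each vertex of $W$ independently and uniformly to one of $h$ chunks $W^1,\dots,W^h$. For $i=1,\dots,h$, do the following.

1. Draw $k$ uniform tuples from $(W^+)^{r-1}$. For $v\in W^i$, let $g(v)$ be the fraction of these tuples that form an $r$-clique with $v$, rounded down to a multiple of $\eta$. The values of $g$ split $W^i$ into $h+1$ *levels*.
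2. For each level, guess a uniformly random multiple of $u$ in $[0,s]$. Put that many of the cheapest vertices of the level into $Y^i$.

Return $Y=\bigcup_iY^i$. Return $\emptyset$ instead if a guess exceeds the size of its level or if $|Y|>s$. The time bound is immediate.

Let $P^i=P\cap W^i$. We have $\mathbb E\sum_i|P^i|^2\le s+\eta s^2\le2\eta s^2$. So with probability at least $1/2$,
$$\sum_i|P^i|^2\le4\eta s^2. \tag{3}$$
Fix such chunks. Consider step $i$, and suppose that $|Y^j|\le|P^j|$ for all $j<i$. Put
$$Z=Y^1\cup\dots\cup Y^{i-1}\cup P^{i+1}\cup\dots\cup P^h.$$
Pad $Z$ with dummies to a set $Z^+$ of size $s$. For $v\in W^i$, let $f(v)$ be the fraction of tuples in $(Z^+)^{r-1}$ that form an $r$-clique with $v$. Say that step $i$ *succeeds* if three events occur.

- All sampled vertices lie in $Z^+$. This has probability at least $(2tL)^{-kr}$. Given this event, the samples are uniform in $Z^+$.
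- At most $\eta^2s$ vertices of $W^i$ have $|g(v)-f(v)|>2\eta$. By Hoeffding's inequality their expected number is at most $tLs\cdot2e^{-2k\eta^2}\le\eta^2s/2$. So this has conditional probability at least $1/2$.
- Each guess equals the number of vertices of $P^i$ in its level, rounded down to a multiple of $u$. This has conditional probability at least $(5h^3)^{-(h+1)}$.

Suppose step $i$ succeeds. Then $p(Y^i)\le p(P^i)$ and
$$0\le|P^i|-|Y^i|\le(h+1)u\le\eta^2s.$$
Extend $f$ and $g$ additively to sets. We have $g(Y^i)\ge g(P^i)-\eta^2s$. Also $|f(F)-g(F)|\le2\eta|F|+\eta^2s$ for all $F\subseteq W^i$. Hence
$$f(Y^i)\ge f(P^i)-4\eta|P^i|-3\eta^2s.$$

For $F\in\{Y^i,P^i\}$, count the cliques of $Z\cup F$ by their number of vertices in $F$. This gives
$$0\le K(Z\cup F)-K(Z)-rs^{r-1}f(F)\le r^2|F|^2s^{r-2}.$$
Therefore
$$K(Z\cup P^i)-K(Z\cup Y^i)\le rs^{r-1}\big(4\eta|P^i|+3\eta^2s\big)+r^2|P^i|^2s^{r-2}.$$
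If all steps succeed, these inequalities telescope. With (3) they give
$$K(P)-K(Y)\le(7r+4r^2)\eta s^r\le8r^2\eta s^r.$$
The bounds on price and size follow by summing over $i$. The overall probability is at least
$$\tfrac12\Big(\tfrac12(2tL)^{-kr}(5h^3)^{-(h+1)}\Big)^h=\exp\big(-\varepsilon^{-O(1)}\ln^2L\big).\qquad∎$$

### 5.2 The recorded bundles

Call an occurrence of a vertex *live* if its slot is at most $B$, and *dead* otherwise. Write $s(X)$ for the scale of a bundle $X$.

**Lemma 5.3.** *In every execution, the following hold.*

1. *Recording a bundle $X$ of scale $s$ in phase $i$ raises the total price $p(V)$ by at most $\delta(1+\delta)^2\tau_is$.*
2. *$X$ has at most $\varepsilon s$ dead occurrences.*
3. *$\sum_Xs(X)\le2Bn$, where the sum is over all recorded bundles.*

*Proof.* By Step 1(b), the price of each piece exceeds its $\tilde p$-price by at most $\varepsilon\delta\tau_is$. There are at most $1/\varepsilon$ pieces. So (2) gives $p(X)\le(1+\delta)\tau_is$ just before $X$ is recorded. Each vertex occurs at most twice, so the total price rises by at most $\delta(1+\delta)p(X)$. This proves the first claim.

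A vertex with a dead occurrence had load at least $B-1$ before $X$ was recorded. So the number of dead occurrences is at most
$$p(X)(1+\delta)^{1-B}\le(1+\delta)^{I+2-B}s\le\varepsilon s.$$
Thus $X$ has at least $(1-3\varepsilon)s\ge s/2$ live occurrences. There are at most $Bn$ live occurrences in all. ∎

In particular, every execution builds $(nM)^{O(1)}$ tables and makes $(nM)^{O(1)}$ estimates. Every draw uses fresh randomness, and there are at most $n$ targets. By a union bound, with suitable constants in the repetition counts, all of the following hold with probability at least $1-1/(2n)$.

- **(G1)** All sampled estimates are accurate.
- **(G2)** Whenever a table is built for a block $W$, and for every target $S$ of the current scale, some drawn piece satisfies Lemma 5.2 with $P=S\cap W$.
- **(G3)** In every phase, every target is captured in some round of its scale.

Lemmas 5.4 and 5.5 assume these events.

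**Lemma 5.4.** *At the end of phase $i$, every target $S$ has $p(S)>\tau_i|S|$.*

*Proof.* Let $s=|S|$. Take a round of phase $i$ in which $W_1,\dots,W_m$ capture $S$, and put $P_a=S\cap W_a$. Suppose that $p(S)\le\tau_is$ at the end of this round. We exhibit an acceptable bundle, which contradicts the end of the loop. Since prices never fall, this proves the lemma.

By (G2) and (1), the table of $W_a$ contains a piece $Y_a$ with $\tilde p(Y_a)\le\tilde p(P_a)\le p(P_a)$ whose *type* guarantees
$$\big||Y_a|-|P_a|\big|\le2\eta s,\qquad \kappa(Y_a)\ge K(P_a)/s^r-9r^2\eta.$$
If $Y_a$ is not shortlisted, the shortlist holds $t$ pieces of its type, from distinct blocks and of no greater $\tilde p$-price. One of them avoids the blocks of the other $m-1$ pieces, and we substitute it. So we may assume that all the $Y_a$ are shortlisted.

Let $J$ be the $s-\sum_a|P_a|$ cheapest vertices of $V_s$. Then $p(J)\le p(S\setminus\bigcup_aP_a)$, which gives the price condition in (2). The size of the bundle differs from $s$ by at most $2t\eta s=2\varepsilon s$. Finally,
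$$\sum_a\kappa(Y_a)\ge(\gamma-\varepsilon)-10r^2\varepsilon-9r^2\varepsilon\ge\gamma-20r^2\varepsilon.\qquad∎$$

**Lemma 5.5.** $\sum_Xs(X)\ge IA/(1+\delta)^3$.

*Proof.* Let $a_i$ be the sum of $s(X)$ over the bundles of phase $i$, and let $b_i=\sum_{j\le i}\tau_ja_j$. The targets are disjoint. So by Lemma 5.4, at the end of phase $i$,
$$\sum_v(p(v)-1)\ge(\tau_i-1)A. \tag{4}$$
By Lemma 5.3, the left side is at most $\delta(1+\delta)^2b_i$. Hence $b_i\ge(\tau_i-1)A'$, where $A'=A/(\delta(1+\delta)^2)$. Summation by parts gives
$$\sum_{i=1}^Ia_i=\sum_{i<I}b_i\Big(\frac1{\tau_i}-\frac1{\tau_{i+1}}\Big)+\frac{b_I}{\tau_I}.$$
The right side is increasing in each $b_i$. Substituting the lower bounds yields
$$\sum_{i=1}^Ia_i\ge A'\sum_{i=1}^I\frac{\tau_i-\tau_{i-1}}{\tau_i}=\frac{IA}{(1+\delta)^3}.\qquad∎$$

### 5.3 Making the sets disjoint

A slot of a vertex belongs to only one bundle, so the sets $T_X$ are disjoint.

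**Lemma 5.6.** *There is a constant $c_1=c_1(r)$ with the following property. Let $X$ be a recorded bundle of scale $s$ whose pieces satisfy (1), and let $\mu=s/B$. With probability $1-O(\varepsilon)$ over the tickets, $\big||T_X|-\mu\big|\le4\varepsilon\mu$ and $T_X$ has density at least $\gamma-c_1\varepsilon$.*

*Proof.* Note that $\mu\ge\varepsilon^{-3}$. The size $|T_X|$ is a sum of independent indicators. Its mean is the number of live occurrences divided by $B$, which lies in $[(1-3\varepsilon)\mu,(1+2\varepsilon)\mu]$. Its variance is at most $2\mu$. Chebyshev's inequality gives the size bound with failure probability $O(1/(\varepsilon^2\mu))=O(\varepsilon)$.

The pieces of $X$ are disjoint. Let $Y$ be their union, with the vertices removed whose occurrence in their piece is dead. At most $\varepsilon s$ vertices are removed, so (1) and (2) give $K(Y)\ge(\gamma-O(\varepsilon))s^r$.

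Let $T\subseteq T_X$ consist of the vertices of $Y$ whose ticket equals the slot of that occurrence. Each vertex of $Y$ lies in $T$ independently with probability $1/B$. Hence
$$\mathbb E\,K(T)\ge(\gamma-O(\varepsilon))\mu^r.$$
There are $O(s^{2r-j})$ pairs of ordered cliques of $Y$ that share exactly $j$ vertices. Therefore
$$\operatorname{Var}K(T)=\sum_{j=1}^rO(\mu^{2r-j})=O(\mu^{2r-1}).$$
By Chebyshev's inequality, $K(T)\ge(\gamma-O(\varepsilon))\mu^r$ with probability $1-O(\varepsilon)$. The density of $T_X$ is at least $K(T)/|T_X|^r$, which completes the proof. ∎

*Proof of Theorem 3.3, except the running time.* By (G1), a kept set $T$ of scale $s$ has density at least $\gamma-(c_1+2)\varepsilon$. Its size lies in $[s/(2B),2s/B]$, so it is at least $\sigma/(2B)$. Since $T\subseteq V_s$, its degrees lie in $[\alpha|T|,4B|T|/\alpha]$.

A set that satisfies the conclusion of Lemma 5.6 is kept. By Markov's inequality, with probability at least $1/2$ the bundles that violate this conclusion account for an $O(\varepsilon)$ fraction of $\sum_Xs(X)$. With probability $1-1/(2n)$, this happens in some repetition. By Lemma 5.5, the coverage is then at least
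$$(1-O(\varepsilon))\frac{IA}{(1+\delta)^3B}\ge(1-O(\delta))\,\mathrm{OPT}(\alpha,\gamma,\sigma).$$
Finally, run the algorithm with $1/\lceil C_0/\varepsilon\rceil$ and $\delta/C_0$ in place of $\varepsilon$ and $\delta$, for a large constant $C_0$. Then $4B\le\lambda$ once $C$ is large enough. ∎

**Remark 5.7 (Overlapping benchmarks).** Disjointness of the targets is used only to bound their number and to prove (4). Suppose rich sets of size at least $\sigma$ carry weights $x_S\ge0$ with $\sum_{S\ni v}x_S\le1$ for every $v$. A basic optimal weighting uses at most $n$ sets, and (4) holds with $A$ the weighted total size of the targets. So the output covers at least $(1-\delta)\sum_Sx_S|S|$ vertices. For example, if every vertex lies in the same positive number of sets from some overlapping family of large rich sets, then RichCover covers a $1-\delta$ fraction of the whole graph.

### 5.4 Running time

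Write $O^*(\cdot)$ to hide factors $M^{O(1)}\log^{O(1)}n$. There are $O^*(1)$ rounds. Each table takes time $O^*(s)$, and a round has at most $n/s$ blocks in expectation. So starting a round takes expected time $O^*(n)$.

Keep $V_s$ in a search tree ordered by price, and keep the table pieces of each type in a search tree ordered by $\tilde p$. The shortlist has $O(t\eta^{-2})$ pieces, so there are $\exp(\varepsilon^{-O(1)})$ ways to choose the pieces of a bundle. With prefix sums for the filler, one search for an acceptable bundle takes time $O^*(s)$. There is one search per recorded bundle, and one more per round.

Each rebuild in Step 1(b) follows a price increase of more than $\varepsilon\delta\tau_is$ inside its block during the current round. By Lemma 5.3, a bundle raises the total price by at most $4\delta\tau_is$. So there are at most $4/\varepsilon$ rebuilds per bundle, on average over the round.

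Each bundle thus costs $O^*(s(X))$, including its share of Steps 2–4. By Lemma 5.3 the total is $O^*(n)$. This completes the proof of Theorem 3.3. ∎

**Remark 5.8 (The dependence on $\alpha$).** Take $r=2$, $\gamma=1$, $\varepsilon=\delta=1/4$, $\sigma=\lceil n^a\rceil$ for a fixed $a\in(0,1/2)$, and $\alpha=\sigma/n$. A $\sigma$-clique planted in $G(n,1/2)$ is $(\alpha,1)$-rich. Without planting, Hoeffding's inequality and a union bound show that with high probability no set of size at least $\sigma/\lambda$ has density $3/4$ or more. So the output is nonempty exactly when the clique is planted, with high probability. A running time of $\mathrm{poly}(n)\exp(o(\ln^2(1/\alpha)))$ would therefore detect planted cliques in time $n^{o(\log n)}$, contrary to the hypothesis of [13].

## 6 The Loss in Size Is Optimal

This section proves Theorem 3.4, with its own notation. We build a graph in which every nearly densest set draws evenly from the classes of a single hyperedge. A good cover then gives a nearly perfect fractional matching with no small weights. We show that such a matching reveals a good labeling of a Label Cover instance.

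We use two known results.

**Label Cover** (the PCP theorem with parallel repetition [14], in the regular form of [11]). There is an absolute constant $c_0$ such that, for every $\beta\in(0,1/2)$, the following problem is NP-hard for some $\Delta,|\Sigma|\le\beta^{-c_0}$. The input is a $\Delta$-regular bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=uv$, where $u$ is the left end. A labeling $(a_v)$ satisfies $e$ if $\pi_e(a_u)=a_v$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than a $\beta$ fraction. (The instances in [11] are biregular. Replacing the vertices on each side by copies equalizes the two degrees and preserves the value.)

**The Fisher–Ryan inequality** [15]. If a graph on a vertex set $T$ has $e(T)$ edges and no clique on $k+1$ vertices, where $k\ge r$, then
$$\frac{K(T)}{(k)_r}\le\Big(\frac{2e(T)}{k(k-1)}\Big)^{r/2}.$$

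### 6.1 A short list of sign vectors

The grouping argument below follows Montgomery-Smith [16].

**Lemma 6.1.** *Let $n_0\ge1$ be an integer and let $\delta\le1/20$. There are vectors $z^1,\dots,z^w\in\{\pm1\}^\Sigma$, with*
$$w=O\big(n_0\ln(|\Sigma|n_0/\delta)\big)\cdot e^{O(\delta^2n_0)},$$
*such that every $\xi\in\mathbb R^\Sigma$ with at most $n_0$ nonzero entries has $\langle\xi,z^j\rangle\ge8\delta\|\xi\|_1$ for some $j$. The implied constants are absolute.*

*Proof.* Let $g=\lfloor(20\delta)^{-2}\rfloor\ge1$, and let $z$ be a uniform sign vector. Suppose $\xi'$ has at most $g$ nonzero entries. The variable $\langle\xi',z\rangle$ is symmetric, with second moment $\|\xi'\|_2^2$ and fourth moment at most $3\|\xi'\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$\langle\xi',z\rangle\ge\|\xi'\|_2/2\ge10\delta\|\xi'\|_1.$$
Split the support of $\xi$ into at most $\lceil n_0/g\rceil$ such groups. By independence,
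$$\Pr\big[\langle\xi,z\rangle\ge10\delta\|\xi\|_1\big]\ge(3/32)^{\lceil n_0/g\rceil}=\Omega\big(e^{-O(\delta^2n_0)}\big).$$

There are at most $(3|\Sigma|n_0/\delta)^{n_0}$ vectors with at most $n_0$ nonzero entries, all multiples of $\delta/n_0$ in $[-1,1]$. By a union bound, with positive probability $w$ random sign vectors achieve the bound $10\delta\|\xi\|_1$ for all of them.

For a general $\xi$, scale so that $\|\xi\|_1=1$ and round its entries toward zero to multiples of $\delta/n_0$. This moves $\xi$ by at most $\delta$ in $\ell_1$. So some $j$ has $\langle\xi,z^j\rangle\ge10\delta(1-\delta)-\delta\ge8\delta$. ∎

### 6.2 The reduction

Take a Label Cover instance on $N$ vertices with $\beta=1/(20\lambda^2)$. Apply Lemma 6.1 with $n_0=\lceil3\lambda\rceil$, repeating vectors if necessary so that $w\ge r^2$. Put $k=\Delta w+1$.

We first fix the constants. Taking $C'\ge1/c$ ensures $\lambda\ge1$. We have
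$$k\le r^2(\lambda/\delta)^{O(1)}e^{O(\delta^2\lambda)},$$
with absolute implied constants. For small $c$, the last factor is at most $\varepsilon^{-1/8}$. For large $C'$, so is the product of the other factors. Taking also $C'\ge8$, we get
$$k\sqrt\varepsilon\le\varepsilon^{1/4}\le\delta/20. \tag{5}$$

**The hypergraph.** For each edge $e$ and each $j\le w$, create two *points*, $(e,z^j)$ and $(e,-z^j)$. Points with different indices $j$ are regarded as distinct. For a left vertex $u$, a right vertex $v$ and a label $a$, define the hyperedges
$$H(u,a)=\{(e,z):u\in e,\ z_{\pi_e(a)}=+1\},\qquad H(v,a)=\{(e,z):v\in e,\ z_a=-1\}.$$
By König's theorem, the Label Cover graph has a proper edge coloring $\chi$ with $\Delta$ colors. Give the points $(e,\pm z^j)$ the color $(\chi(e),j)$. Each hyperedge has exactly one point of each of these $k-1$ colors. Each point lies in at most $2|\Sigma|$ hyperedges.

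**The graph.** Choose any integer $b\ge r^2\lambda/\varepsilon$. For each point $x$, create a class $C_x$ of $b$ vertices with the color of $x$. For each hyperedge $H$, create a class $C_H$ of $b$ vertices with a new color $0$. For each $H$, join every two of the $k$ classes $C_H$ and $C_x$ ($x\in H$) completely. There are no other edges, so the graph is properly $k$-colored. Set
$$\sigma=kb,\qquad Q=\sigma N,\qquad \alpha=\frac1{2|\Sigma|},\qquad \gamma=\frac{(k)_r}{k^r}\ge\frac12.$$
The sign vectors do not depend on the instance, so the reduction is deterministic and polynomial.

**The Yes case.** Suppose $(a_v)$ satisfies all edges. A point $(uv,z)$ lies in exactly one of $H(u,a_u)$ and $H(v,a_v)$. So these $N$ hyperedges are disjoint. The $k$ classes of each induce a balanced complete $k$-partite graph on $\sigma$ vertices. Its density is at least $\gamma$, and the degrees of its vertices in the whole graph lie in $[\sigma/2,2|\Sigma|\sigma]$. Hence $\mathrm{OPT}(\alpha,\gamma,\sigma)\ge Q$.

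### 6.3 The No case

**Lemma 6.2.** *If $|T|\ge\sigma/\lambda$ and $T$ has density at least $\gamma-\varepsilon$, then some hyperedge $H$ satisfies*
$$|T\cap C_x|\ge\frac{|T|}{(1+\delta)k}\qquad\text{for all }x\in H.$$

*Proof.* Since $|T|\ge r^2/\varepsilon$, we have $K(T)/|T|^r\ge\gamma-2\varepsilon$. Let $y_i$ be the fraction of $T$ that has color $i$, and let $\zeta=\sum_i(y_i-1/k)^2$. Let $\nu|T|^2$ be the number of ordered pairs in $T$ that have different colors and are not adjacent. Then
$$2e(T)/|T|^2=1-1/k-\zeta-\nu.$$
The Fisher–Ryan inequality gives
$$\gamma-2\varepsilon\le\gamma\Big(1-\tfrac{k}{k-1}(\zeta+\nu)\Big)^{r/2}\le\gamma(1-\zeta-\nu).$$
So $\zeta+\nu\le4\varepsilon$. By (5), every color has $y_i\ge1/k-2\sqrt\varepsilon\ge1/(2k)$.

By averaging, some vertex of color $0$ in $T$ has at most $8k\varepsilon|T|$ non-neighbors of other colors in $T$. Say it lies in $C_H$. For $x\in H$, its neighbors with the color of $x$ are exactly the vertices of $C_x$. Thus
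$$|T\cap C_x|\ge\big(1-2k\sqrt\varepsilon-8k^2\varepsilon\big)\frac{|T|}k\ge\frac{|T|}{(1+\delta)k},$$
using (5) again. ∎

*Proof of Theorem 3.4.* It remains to treat the case where no labeling satisfies more than a $\beta$ fraction of the edges. Suppose, for a contradiction, that disjoint sets of size at least $\sigma/\lambda$ and density at least $\gamma-\varepsilon$ cover at least $(1-\delta)Q$ vertices.

Assign each set to a hyperedge by Lemma 6.2. Let $m_{v,a}$ be the total size of the sets assigned to $H(v,a)$, divided by $\sigma$. These weights have three properties.

- Every nonzero weight is at least $1/\lambda$.
- The weights sum to at least $(1-\delta)N$.
- The hyperedges through any point $x$ have total weight at most $1+\delta$. This follows from Lemma 6.2, because the sets are disjoint and $|C_x|=\sigma/k$.

For an edge $e=uv$, define $m_e\in\mathbb R$ and $\xi^e\in\mathbb R^\Sigma$ by
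$$m_e=\sum_am_{u,a}+\sum_am_{v,a},\qquad \xi^e_i=\sum_{a:\,\pi_e(a)=i}m_{u,a}-m_{v,i}.$$
The total weight through the point $(e,z)$ equals
$$\tfrac12\big(m_e+\langle\xi^e,z\rangle\big). \tag{6}$$
Averaging over $z$ and $-z$ shows that $m_e\le2+2\delta\le3$. So at most $3\lambda$ of the weights at $u$ and $v$ are nonzero. By regularity, the average of $m_e$ over all edges is at least $2-2\delta$. Together with the upper bound, this shows that at least half of the edges have $m_e\ge2-6\delta$.

Call $e=uv$ *consistent* if some label $a$ has both $m_{u,a}>0$ and $m_{v,\pi_e(a)}>0$. Label each vertex uniformly at random among its labels of positive weight, or arbitrarily if it has none. A consistent edge is satisfied with probability at least $1/(9\lambda^2)$. Since $\beta<1/(18\lambda^2)$, fewer than half of the edges are consistent.

Hence some edge $e$ is not consistent and has $m_e\ge2-6\delta$. No cancellation occurs in $\xi^e$, so $\|\xi^e\|_1=m_e$. Also, $\xi^e$ has at most $n_0$ nonzero entries. By Lemma 6.1 and (6), some point $(e,z^j)$ carries weight at least
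$$\tfrac12m_e(1+8\delta)\ge(1-3\delta)(1+8\delta)>1+\delta.$$
This contradicts the third property of the weights. ∎

## 7 Conclusion and Future Directions

For large sets whose degrees are comparable to their size, coverage and density can both be made nearly optimal in $\tilde O(n)$ time. The cost is a factor $\Theta(\delta^{-2}\log(1/\varepsilon))$ in size, in the range of Theorem 3.4. Several questions remain.

- *Practice.* The constants in RichCover are far too large for direct use. Steps 2 and 3 are cheap, however, and need only a supply of dense sets with balanced overlaps. Can a fast heuristic such as RTRExtractor, run with vertex prices, provide that supply?
- *The remaining parameters.* Our hard instances have $\gamma$ close to $1$ and $\varepsilon\le\delta^{C'}$. What is the best loss in size when $\varepsilon$ is comparable to $\delta$, or when $\alpha$ stays fixed as $\varepsilon\to0$?
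- *Hierarchies.* RichCover serves one density threshold. How close to optimal can a single laminar family be at all thresholds at once?
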